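\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{proj}}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\D}{\mathrm D}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{assum}{Assumption}

\title{\Large\bf The Exact Price of Gradient Normalization:\\ Optimally Balanced Pareto Improvements from Gradient Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradients are normalized in multiobjective optimization so that no objective dominates the others. This paper determines exactly how balanced the outcome can then be. For $m$ convex objectives, we give a method that sees only normalized gradients and uses polynomially many of them, independently of the dimension. Up to a factor $1+\varepsilon$, its output is weakly Pareto optimal, gives each objective $1/m$ of the largest decrease it can obtain without harming the others, and attains the fraction $\rho_m=\min_{1\le k\le m}(k/m)^{k/m}>0.69$ of the optimal Nash welfare. No method invariant under increasing transformations of the objectives can improve these guarantees. In contrast, the Multiobjective Balanced Gradient Flow guarantees no positive fraction, even for three isotropic quadratics.
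\end{abstract}

\section{Introduction}

Let $f_1,\dots,f_m$ be smooth convex functions on $\R^n$, with $m,n\ge2$. We study the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n} f(x)=(f_1(x),\dots,f_m(x))^\top \tag{MOP}
\end{equation}
from a given starting point $x_0$. The \emph{gain} of objective $i$ at $x$ is $g_i(x)=f_i(x_0)-f_i(x)$. Our question is how well these gains can be balanced by a method that knows the directions of the gradients but not their lengths.

\subsection{Normalized Gradient Methods for Multiobjective Optimization}

The steepest descent method of Fliege and Svaiter \cite{FS} is sensitive to the relative scales of the objectives. Katrutsa et al.\ \cite{Kat} therefore divide each gradient by its norm, while Chen et al.\ \cite{CTY} and Jiang \cite{Jiang} scale by curvature parameters. Normalized gradients are unchanged when $f_i$ is replaced by $\phi_i\circ f_i$ with $\phi_i'>0$. For one objective, such order information is enough to find a minimizer; see \cite{RM,SX} for recent complexity results.

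With several objectives, a method must also choose among the Pareto points. The classical scale-free choice is that of Nash \cite{Nash}, which maximizes the product of the gains. Navon et al.\ \cite{Navon} apply it to the linearized gains of each step. Gupta et al.\ \cite{Gupta} proved that the Nash solution cannot be found from normalized gradients. They proposed a direction-based substitute, whose stated guarantees are asymptotic and axiomatic and do not bound the gains.

Two results from fair division are related. Ebadian et al.\ \cite{EKPS} showed that choosing a lottery from rankings of finitely many alternatives loses a logarithmic factor in Nash welfare. Garg et al.\ \cite{GTV} showed that every competitive equilibrium of a concave Fisher market attains the fraction $e^{-1/e}$ of the optimal Nash welfare, and that this is tight for equilibria. As they discuss, such equilibria are PPAD-hard to compute. To our knowledge, no constant fraction was known to be attainable for \eqref{MOP} from normalized gradients.

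\subsection{Multiobjective Gradient Flows}

Extending the steepest descent flow of Attouch and Goudou \cite{AG}, Yin \cite{Yin} modelled normalized methods by the Multiobjective Balanced Gradient Flow
\begin{equation}\label{MBGF}
\dot x(t)+\proj_{C_\alpha(x(t),t)}(0)=0,\qquad
C_\alpha(x,t)=\mathbf{conv}\Big\{\frac{\nabla f_i(x)}{\alpha_i(x,t)}\Bigm| i=1,\dots,m\Big\}, \tag{MBGF}
\end{equation}
with $\alpha_i=\|\nabla f_i\|+\eta$ as the leading example. The results of \cite{Yin} give convergence to some weak Pareto point. They do not address whether that point treats the objectives evenly.

Section 3 shows that it need not, and that normalizing by the level set instead of the Euclidean norm repairs this. Section 4 gives a limit on the balance attainable by any method invariant under increasing transformations. Section 5 contains the main result, Theorem \ref{thm:main}: this limit is reached, up to $1+\varepsilon$, with polynomially many normalized gradients and no function values. In particular, for $n\ge m$ the best fraction of the Nash welfare that normalized gradients can guarantee is exactly
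\[
\rho_m=\min_{k=1,\dots,m}\Big(\frac km\Big)^{k/m},\qquad
\rho_2=2^{-1/2},\quad \rho_3=3^{-1/3},\quad \inf_m\rho_m=e^{-1/e}.
\]
The same method is optimal for every continuous, symmetric and monotone measure of the ratios of gains (Corollary \ref{cor:exact}).

\section{Preliminary}

\subsection{Notation}

We write $B$ for the closed unit ball, $\Delta^m$ for the unit simplex, and $N_X(x)$ for the normal cone of a convex set $X$. Vector inequalities are componentwise. For a sequence $(a_j)$ we put $\D a_j=a_j-a_{j-1}$. The level set of the starting point is
\[
\LL=\{x\mid f(x)\le f(x_0)\}=\{x\mid g(x)\ge0\}.
\]
A \emph{normalized gradient query} returns $d_i(x)=-\nabla f_i(x)/\|\nabla f_i(x)\|$, with $d_i(x)=0$ if $\nabla f_i(x)=0$. A \emph{comparison query} tells whether $f_i(y)\le f_i(y')$.

\subsection{Balanced points}

\begin{Def}\label{def:bal}
Let $\varepsilon\ge0$. A point $x$ with $g(x)>0$ is \emph{$\varepsilon$-balanced} if for every $z\in\LL$ there is $\theta\in\Delta^m$ such that
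\[
g_i(z)\le(1+\varepsilon)\max\{1,m\theta_i\}\,g_i(x),\qquad i=1,\dots,m.
\]
\end{Def}

For $\varepsilon=0$ this says that the ratios $g_i(z)/g_i(x)$ that exceed $1$ have sum at most $m$.

\subsection{Merit functions}

A point $x$ is a weak Pareto point if no $z$ satisfies $f(z)<f(x)$. These points are the zeros of the merit function $u_0(x)=\sup_z\min_i(f_i(x)-f_i(z))$ of Tanabe et al.\ \cite{TFY}. We also use the Nash welfare
\[
\NN(x)=\Big(\prod_{i=1}^m g_i(x)\Big)^{1/m}\ \ (x\in\LL),\qquad
\NN(x)=0\ \ (x\notin\LL),\qquad \NN^*=\sup\NN .
\]

\begin{lem}\label{lem:cons}
Let $x$ be $\varepsilon$-balanced. Then:
\begin{itemize}
\item[\rm(i)] for every $z\in\LL$ and every nonempty $S\subseteq\{1,\dots,m\}$, some $i\in S$ satisfies $(1+\varepsilon)g_i(x)\ge\frac{|S|}m g_i(z)$;
\item[\rm(ii)] $(1+\varepsilon)g_i(x)\ge\frac1m\sup_\LL g_i$ for every $i$, and $u_0(x)\le\varepsilon\max_i g_i(x)$;
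\item[\rm(iii)] $(1+\varepsilon)\NN(x)\ge\rho_m\NN^*$.
\end{itemize}
\end{lem}

\begin{proof}
Some $i\in S$ has $\theta_i\le1/|S|$, which gives (i). Part (ii) follows from the cases $|S|=1$ and $|S|=m$, since points $z\notin\LL$ contribute negative values to the supremum defining $u_0(x)$. If exactly $k\ge1$ of the numbers $m\theta_i$ exceed $1$, their product is at most $(m/k)^k\le\rho_m^{-m}$ by the arithmetic--geometric mean inequality. The empty product obeys the same bound. This gives (iii).
\end{proof}

\subsection{Assumption}

\begin{assum}\label{A1}
Each $f_i$ is convex and continuously differentiable.
\end{assum}

\begin{assum}\label{A2}
A number $R$ is known such that $\{x\mid f_i(x)\le f_i(x_0)\}\subseteq x_0+RB$ for each $i$.
\end{assum}

\begin{assum}\label{A3}
Let $M_i=\max_{x_0+2RB}\|\nabla f_i\|$. A number $\gamma\in(0,1]$ is known such that some point $c$ satisfies $g_i(c)\ge\gamma M_iR$ for all $i$.
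\end{assum}

Neither $c$ nor the $M_i$ are known. A valid $\gamma$ exists exactly when $x_0$ is not a weak Pareto point, and it is unaffected by multiplying the objectives by different positive constants.

Except in the examples of Sections 3.1 and 4, we translate and rescale so that $x_0=0$, $R=1$ and $M_i=1$. Then each $g_i$ is concave and $1$-Lipschitz on $2B$, $\{g_i\ge0\}\subseteq B$, and $g_i(c)\ge\gamma$.

\begin{lem}\label{lem:dir}
Let $x,z\in\R^n$ and $0<\sigma\le1$.
\begin{itemize}
\item[\rm(i)] If $\ip{d_i(x)}{z-x}\le0$, then $g_i(z)\le g_i(x)$.
\item[\rm(ii)] If $g_i(z)\ge0$ and $g_i(z)\ge g_i(x)+\sigma$, then $\ip{d_i(x)}{z-x}\ge\sigma$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is the gradient inequality. In (ii) we have $z\in B$ and $\|d_i(x)\|=1$. For $0\le\sigma'<\sigma$, the point $z-\sigma'd_i(x)$ has gain larger than $g_i(x)$. By (i), $\ip{d_i(x)}{z-x}>\sigma'$.
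\end{proof}

\section{Balanced gradient flows}

\subsection{Imbalance of \eqref{MBGF}}

\begin{thm}\label{thm:mbgf}
Let $n=m=3$, $x_0=0$, $0<\sigma\le\frac14$, and $f_i(x)=\frac12\|x-c_i\|^2$ with
\[
c_1=(1,\sigma,0),\qquad c_2=(-1,\sigma,0),\qquad c_3=(0,0,1).
\]
Let $x(t)$ be an absolutely continuous solution of \eqref{MBGF} from $x_0$. Suppose its weights are positive and satisfy $\alpha_3\le\Lambda\alpha_1$ along the trajectory, where $\Lambda\ge1$. Then for all $t$,
\[
g_3(x(t))\le4\Lambda\sigma\max_\LL g_3,\qquad \NN(x(t))\le2(\Lambda\sigma)^{1/3}\NN^*.
\]
For $\alpha_i=\|\nabla f_i\|+\eta$ with any $\eta\ge0$, one can take $\Lambda=2$.
\end{thm}

\begin{proof}
Write $x=(\xi_1,\xi_2,\xi_3)$. Then
\[
g_1+g_2=2\sigma\xi_2-\|x\|^2\le\sigma^2,\qquad g_1-g_2=2\xi_1,\qquad g_3=\xi_3-\tfrac12\|x\|^2 .
\]
For almost every $t$ we have $\dot x=\sum_i\theta_i(c_i-x)/\alpha_i$ with $\theta\in\Delta^3$. The projection theorem gives $\dot g_i\ge\alpha_i\|\dot x\|^2$, with equality when $\theta_i>0$. Hence $x(t)\in\LL$, $|\xi_1|\le\sigma^2/2$ and $|\dot\xi_1|\le(\dot g_1+\dot g_2)/2$.

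If $\theta_3>0$, then $\dot g_3\le\Lambda\dot g_1$. If $\theta_3=0$, then $(\dot\xi_2,\dot\xi_3)=\beta(\sigma-\xi_2,-\xi_3)$ with $\beta>0$, and
\[
\dot g_3=-\xi_1\dot\xi_1-\beta(\sigma\xi_2+\xi_3-\xi_2^2-\xi_3^2)\le|\xi_1\dot\xi_1|,
\]
because the bracket is at least $\frac12(g_1+g_2)+g_3\ge0$. In both cases $\dot g_3\le\Lambda(\dot g_1+\dot g_2)$. Thus $g_3\le\Lambda\sigma^2$ and $g_1g_2\le\sigma^4/4$ along the trajectory.

The point $z=(0,\sigma,\sigma/2)$ has $g_1(z)=g_2(z)=3\sigma^2/8$ and $g_3(z)\ge\sigma/4$, which gives both bounds. The last claim holds because $\|\nabla f_3\|\le1$ and $\|\nabla f_1\|\ge\frac12$ on $\LL$.
\end{proof}

\subsection{Existence of a flow normalized by the level set}

In the example, $\LL$ is a thin lens, and the Euclidean norm does not see its shape. We therefore measure gradients by
\[
\alpha_i(x)=\max_{y\in\LL}\ip{\nabla f_i(x)}{y-x}.
\]
Fix $\delta\in(0,1)$ and an interior point $c_0$ of $\LL$, and put $X=(1-\delta)\LL+\delta c_0$. This is a compact convex subset of the interior of $\LL$. On that interior $g>0$, by concavity and Assumption \ref{A3}. For $x\in X$ define
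\[
Q(x)=\{p\mid\ip p{x-y}\le1\ \text{ for all }y\in\LL\},\qquad
F_i(x)=\begin{cases}\{-\nabla f_i(x)/\alpha_i(x)\},&\nabla f_i(x)\ne0,\\ Q(x),&\nabla f_i(x)=0.\end{cases}
\]
With $F=\sum_iF_i$, consider the Cauchy problem
\begin{equation}\label{CP}
\dot x(t)\in F(x(t))-N_X(x(t)),\qquad x(0)=c_0. \tag{CP}
\end{equation}
It is unchanged when $f_i$ is replaced by $\phi_i\circ f_i$ with $\phi_i'>0$.

\begin{thm}[{\cite[Chapter 5, Section 6]{AC}}]\label{thm:AC}
Let $X\subseteq\R^n$ be compact and convex, and let $F$ be upper semicontinuous on $X$ with nonempty compact convex values. From every point of $X$ there starts an absolutely continuous $x:[0,+\infty)\to X$ with $\dot x\in F(x)-N_X(x)$ almost everywhere.
\end{thm}

\begin{thm}
Under Assumptions \ref{A1}--\ref{A3}, \eqref{CP} has a global solution. It also has an equilibrium, that is, a point $x^*\in X$ with $F(x^*)\cap N_X(x^*)\ne\emptyset$.
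\end{thm}

\begin{proof}
The sets $Q(x)$ are uniformly bounded, since $X$ has positive distance from the boundary of $\LL$. The map $Q$ has closed graph, $F_i(x)\subseteq Q(x)$, and $F_i$ is continuous where $\nabla f_i\ne0$. Hence each $F_i$ has compact graph and nonempty convex values, and Theorem \ref{thm:AC} applies. Kakutani's theorem for $(x,p)\mapsto\{\proj_X(x+p)\}\times F(x)$, on the product of $X$ and a large ball, gives an equilibrium.
\end{proof}

\subsection{Balance analysis of \eqref{CP}}

The vectors in $F_i(x)$ act as personal prices, as in a Lindahl equilibrium \cite{Foley}. The next lemma is the counterpart of the budget argument behind the bound of Garg et al.\ \cite{GTV}.

\begin{lem}\label{lem:price}
Let $x\in X$, $p_i\in F_i(x)$, $z\in\LL$ and $b_i=1+\ip{p_i}{z-x}$. Then $b_i\ge0$ and $g_i(z)\le\max\{1,b_i\}g_i(x)$.
\end{lem}

\begin{proof}
We have $b_i\ge0$ because $p_i\in Q(x)$. If $\nabla f_i(x)=0$, then $x$ maximizes $g_i$. Otherwise, $0\le g_i(y)\le g_i(x)-\ip{\nabla f_i(x)}{y-x}$ for all $y\in\LL$, so $\alpha_i(x)\le g_i(x)$. The claim now follows from $g_i(z)\le g_i(x)+\alpha_i(x)(b_i-1)$.
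\end{proof}

\begin{thm}\label{thm:flow}
Under Assumptions \ref{A1}--\ref{A3}, every equilibrium of \eqref{CP} is $\frac\delta{1-\delta}$-balanced. For every solution, the average $\bar x(t)=\frac1t\int_0^tx(s)\,ds$ satisfies
\[
\NN(\bar x(t))\ge(1-\delta)\exp\Big(-\frac1e-\frac2{emt}\Big)\NN^*.
\]
\end{thm}

\begin{proof}
For $z\in\LL$ put $z'=(1-\delta)z+\delta c_0\in X$, so that $g(z')\ge(1-\delta)g(z)$. Apply Lemma \ref{lem:price} to $z'$. At an equilibrium we can choose the $p_i$ with $\sum_ip_i\in N_X(x^*)$. Then $\sum_ib_i\le m$, which proves the first claim.

Along a solution, $\mathcal E(s)=\frac12\|x(s)-z'\|^2$ satisfies $\dot{\mathcal E}\le m-\sum_ib_i$ almost everywhere. Since $\log\max\{1,b\}\le b/e$ for $b\ge0$,
\[
m\log\frac{\NN(z')}{\NN(x(s))}\le\frac1e\big(m-\dot{\mathcal E}(s)\big).
\]
Average over $[0,t]$, and use $\mathcal E(0)\le2$ and the concavity of $\log\NN$.
\end{proof}

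Theorem \ref{thm:flow} does not yet give a method. The flow needs the unknown set $\LL$, and full balance is only shown at equilibria, which come from a fixed point theorem. Section 5 removes both difficulties.

\section{The limit of ordinal methods}

A method is \emph{ordinal} if, for fixed inputs $x_0,R,\gamma$, the law of its output does not change when each $f_i$ is replaced by $\phi_i\circ f_i$ with $\phi_i'>0$. Every method based on normalized gradients and comparisons is ordinal, however many queries it makes. The next theorem shows that, up to the order of the objectives, none of the ratio vectors allowed by Definition \ref{def:bal} can be avoided.

\begin{thm}\label{thm:lower}
Let $n\ge m$ and $0<\varepsilon<1$. There is a finite family of problems satisfying Assumptions \ref{A1}--\ref{A3}, with common $x_0,R,\gamma$ and $\LL$, such that the following hold.
\begin{itemize}
\item[\rm(i)] Suppose a deterministic ordinal method returns $x\in\LL$ on this family. For every $\theta\in\Delta^m$ there are a problem in the family, a point $z\in\LL$ and a permutation $\pi$ with
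\[
g_i(z)\ge(1-\varepsilon)^2\max\{1,m\theta_{\pi(i)}\}\,g_i(x),\qquad i=1,\dots,m.
\]
\item[\rm(ii)] For every randomized ordinal method, some problem in the family has $\mathbb E\,\NN(x)\le(1-\varepsilon)^{-2}\rho_m\NN^*$.
\end{itemize}
\end{thm}

\begin{proof}
Let $c_1,\dots,c_m$ be unit vectors with $\ip{c_i}{c_j}=-1/(m-1)$ for $i\ne j$, so that $\sum_ic_i=0$. Choose $x_0$ orthogonal to all of them, with $\|x_0\|=\sigma:=\sqrt\varepsilon/m$. Put
\[
\omega_i(x)=\frac{\|x_0-c_i\|^2-\|x-c_i\|^2}{\sigma^2}=\frac{\sigma^2-\|x\|^2+2\ip{c_i}x}{\sigma^2}.
\]
Then $\sum_i\omega_i\le m$ everywhere. Conversely,
\begin{equation}\label{eq:reach}
\text{if $y\in\R^m$, $y\ge0$ and $\textstyle\sum_iy_i\le m$, then $\omega(z)\ge(1-\varepsilon)y$ for some $z$.}
\end{equation}
Indeed, choose $\lambda\in\Delta^m$ with $y\le m\lambda$ and let $z=\frac12(m-1)(1-\varepsilon)\sigma^2\sum_j\lambda_jc_j$. Then $\|z\|^2\le m^2\sigma^4=\varepsilon\sigma^2$ and $2\ip{c_i}z=(1-\varepsilon)\sigma^2(m\lambda_i-1)$.

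Fix $A>0$ with $e^{-A\varepsilon(1-\varepsilon)}\le\varepsilon$. For $S\subseteq\{1,\dots,m\}$, define problem $S$ by $f_i=-g_i$, where
\[
g_i=\omega_i\quad(i\in S),\qquad g_i=1-e^{-A\omega_i}\quad(i\notin S).
\]
These objectives are smooth and convex, and $R=3$ is valid. By \eqref{eq:reach}, $x_0$ is not a weak Pareto point, so the finitely many problems admit a common $\gamma$. An ordinal method has the same output law on all of them. For $i\notin S$ we have $g_i\le1$, and $g_i(z)\ge1-\varepsilon$ whenever $\omega_i(z)\ge\varepsilon(1-\varepsilon)$.

(i) The average of $\sum_im\theta_{\pi(i)}\omega_i(x)$ over all permutations is $\sum_i\omega_i(x)\le m$. Choose $\pi$ for which this sum is at most $m$. Apply \eqref{eq:reach} with $y_i=(1-\varepsilon)m\theta_{\pi(i)}\omega_i(x)+\varepsilon$, and take $S=\{i\mid m\theta_{\pi(i)}>1\}$. For $i\in S$ we get $g_i(z)\ge(1-\varepsilon)^2m\theta_{\pi(i)}g_i(x)$. For $i\notin S$ we get $g_i(z)\ge1-\varepsilon\ge(1-\varepsilon)g_i(x)$.

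(ii) Let $k$ attain the minimum defining $\rho_m$, and let $|S|=k$. Using \eqref{eq:reach} with $y_i=(1-\varepsilon)\frac mk\mathbf 1_{i\in S}+\varepsilon$ gives $\NN^*\ge(1-\varepsilon)^2/\rho_m$. For $x\in\LL$,
\[
\NN(x)\le\Big(\frac1k\sum_{i\in S}\omega_i(x)\Big)^{k/m}.
\]
By Jensen's inequality, the average of the right side over all $k$-element sets $S$ is at most $1$. Hence $\mathbb E\,\NN(x)\le1$ for some $S$.
\end{proof}

\section{An Optimally Balanced Discrete Algorithm}

The algorithm replaces each unknown gain by a \emph{virtual gain} and tries to maximize the product of the virtual gains. A virtual gain is made more concave whenever the observed level sets require it. It never becomes substantially more concave than the true gain, and it can change substantially only a bounded number of times.

This is a finite, adaptive version of Debreu's least concave utility \cite{Debreu}, whose use in bargaining goes back to Kannai \cite{Kannai}. See also Afriat \cite{Afriat} on constructing concave utilities from finite data. In Sections 5.1 and 5.2 we treat one objective and drop the index $i$.

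\subsection{Comparisons and cuts from normalized gradients}

The first lemma follows a level curve by tangent steps, an idea of Samuelson \cite{Sam}.

\begin{lem}\label{lem:test}
Let $0<\tau\le1$. There is a procedure $\Test(y,y')$, using $O(1/\tau)$ normalized gradients, with the following property whenever $g(y')\ge0$. If it answers yes, then $g(y)\ge g(y')$. If it answers no, then $g(y)\le g(y')+\tau$.
\end{lem}

\begin{proof}
Fix an oriented plane through $y$ and $y'$. Put $\beta=\tau/10$, $K=\lceil12/\beta\rceil$ and $y_0=y$. For $k=0,\dots,K$, answer yes if $\ip{d(y_k)}{y'-y_k}\le0$. Otherwise the component of $d(y_k)$ parallel to the plane is nonzero. Normalize it to a unit vector $\nu_k$, rotate $\nu_k$ by $-\pi/2$ to obtain $e_k$, and set $y_{k+1}=y_k+\beta e_k$. If the loop ends, answer no.

By Lemma \ref{lem:dir}(i), $g(y_{k+1})\le g(y_k)$. A yes at step $k$ therefore gives $g(y')\le g(y_k)\le g(y)$.

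Suppose the answer is no and $g(y)>g(y')+\tau$. For $k<K$, concavity gives
\begin{equation}\label{eq:loss}
0\le g(y_k)-g(y_{k+1})\le-\beta\ip{\nabla g(y_{k+1})}{e_k}.
\end{equation}
Thus $\ip{\nu_{k+1}}{e_k}\le0$, so $\nu_{k+1}$ is $\nu_k$ rotated by an angle $\varphi_k\in[0,\pi]$. Moreover,
\begin{equation}\label{eq:side}
\ip{\nu_k}{y'-y_{k+1}}=\ip{\nu_k}{y'-y_k}>0,\qquad\ip{\nu_{k+1}}{y'-y_{k+1}}>0,
\end{equation}
so $\varphi_k<\pi$. If $y_k\in B$, then $y_{k+1}\in2B$, and the right side of \eqref{eq:loss} is at most $\beta\sin\varphi_k\le\beta\varphi_k$. Put $\Phi_k=\sum_{j<k}\varphi_j$. By induction, as long as $\Phi_k\le3\pi$,
\begin{equation}\label{eq:stay}
g(y_k)\ge g(y)-\beta\Phi_k>g(y')\ge0,\qquad\text{and hence } y_k\in B.
\end{equation}

Suppose $\Phi_K<2\pi$. Then the first $K$ steps split into four consecutive blocks, in each of which the $e_k$ are within angle $\pi/4$ of a fixed direction. Each block stays in $B$, so its length is at most $2\sqrt2$. This contradicts $K\beta\ge12>8\sqrt2$.

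So there is a first $k^*\le K$ with $\Phi_{k^*}\ge2\pi$, and $\Phi_{k^*}<3\pi$. The convex cones spanned by $\nu_k,\nu_{k+1}$ for $k<k^*$ cover all directions of the plane. One of them contains the component of $\nabla g(y')$ parallel to the plane. For that $k$, \eqref{eq:side} gives $\ip{\nabla g(y')}{y_{k+1}-y'}\le0$. Hence $g(y_{k+1})\le g(y')$, contradicting \eqref{eq:stay}.
\end{proof}

If comparison queries are available, a single one serves as $\Test$.

A \emph{run of accuracy} $\sigma\in(0,1)$ proposes points $x_1,\dots,x_T$, where $T=T(\sigma)$. After each $x_k$ it receives an arbitrary response $e_k\in B$. The points are generated by either of two rules.
\begin{itemize}
\item[(a)] Put $x_1=0$ and $x_{k+1}=x_k+\sigma e_k$, with $T(\sigma)=\lfloor\sigma^{-2}\rfloor+1$.
\item[(b)] Use the centers of the ellipsoid method started from $2B$, keeping the half-spaces $\{z\mid\ip{e_k}{z-x_k}\ge0\}$, with $T(\sigma)=\lfloor2n(n+1)\log(2/\sigma)\rfloor+1$. A zero response leaves the ellipsoid unchanged.
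\end{itemize}
The following lemma is standard. Its weights form an accuracy certificate in the sense of \cite{NOR}.

\begin{lem}\label{lem:run}
After a run of accuracy $\sigma$, every $z\in B$ satisfies $\ip{e_k}{z-x_k}<\sigma$ for some $k$. Without further queries one can find $\lambda\in\Delta^T$ such that
\[
\sum_k\lambda_k\ip{e_k}{z-x_k}\le\sigma\qquad\text{for all }z\in B.
\]
\end{lem}

\begin{proof}
Suppose $z\in B$ has $\ip{e_k}{z-x_k}\ge\sigma$ for all $k$. Under rule (a), $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\sigma^2$, so $T\le\sigma^{-2}$. Under rule (b), every ellipsoid contains $z+\sigma B$, while each step multiplies the volume by at most $e^{-1/(2n+2)}$ \cite{GLS}. So $T\le2n(n+1)\log(2/\sigma)$. Both conclusions contradict the choice of $T$.

By the minimax theorem, the convex function $\|\sum_k\lambda_ke_k\|-\sum_k\lambda_k\ip{e_k}{x_k}$ therefore has minimum less than $\sigma$ on $\Delta^T$. Any $\lambda$ with value at most $\sigma$ will do.
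\end{proof}

\subsection{Calibration of the gains}

Let $0<\varepsilon\le1$ and $\delta=\varepsilon/18$. Let $N$ be the least integer with $(1+\delta)^{1-N}\le\delta\gamma/4$, and put
\[
s_0=0,\qquad s_j=(1+\delta)^{j-N}\ \ (1\le j\le N),\qquad
h=\frac{\delta\gamma^2}{32},\qquad\tau=\frac{\delta^3h}{5N}.
\]
Then $\delta\gamma/8\le s_1\le\delta\gamma/4$. All tests use the tolerance $\tau$.

\paragraph{Initialization.}
Start with $\hat z=0$ and perform a run of accuracy $\tau$ with responses $d(x_k)$. Replace $\hat z$ by $x_k$ whenever $\Test(x_k,\hat z)$ answers yes. By Lemmas \ref{lem:dir}(ii) and \ref{lem:run}, some $x_k$ has $g(x_k)>\max g-\tau$. Since $g(\hat z)$ never decreases, the final $\hat z$ satisfies $g(\hat z)\ge\max g-2\tau\ge\gamma/2$.

The analysis uses the unknown \emph{levels}
\[
w_j=\min\{g(s_j\hat z),\,g(\hat z)\},\qquad j=0,\dots,N.
\]
The function $s\mapsto\min\{g(s\hat z),g(\hat z)\}$ is concave on $[0,1]$, vanishes at $0$ and is largest at $1$. It is therefore nondecreasing, and
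\begin{equation}\label{eq:levels}
\begin{gathered}
w_0=0,\qquad 2h\le s_1w_N\le w_1\le s_1,\qquad w_{j+1}\le(1+\delta)w_j\quad(1\le j<N),\\
w_j\le g(s_j\hat z)\le w_j+2\tau,\qquad 5\tau\le\delta h,\qquad w_1+5\tau\le\delta\gamma/2 .
\end{gathered}
\end{equation}

The algorithm keeps a \emph{record} $\mathcal R$ of pairs, initially $\{(s_j\hat z,j)\mid0\le j\le N\}$. It also keeps numbers $q_1,\dots,q_{N-1}\ge0$, which define the \emph{virtual gains}
\[
v_0=0,\qquad v_1=1,\qquad\D v_{j+1}=q_j\,\D v_j .
\]
Initially $q_j=\D s_{j+1}/\D s_j$, so that $v_j=s_j/s_1$.

\paragraph{Calibration at a point $x$.}
Let $\nu=d(x)$, or let $\nu$ be any unit vector if $d(x)=0$.
\begin{enumerate}
\item For each $j=0,\dots,N$, perform a run of accuracy $\tau$. At each proposed point $y$ call $\Test(y,s_j\hat z)$. If the answer is yes, add $(y,j)$ to $\mathcal R$ and respond $-\nu$. Otherwise respond $d(y)$. After all these runs, put
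\[
a_j=\min\{\ip\nu y\mid(y,j')\in\mathcal R,\ j'\ge j\},
\]
so that $a_0\le\dots\le a_N$.
\item For each $1\le j<N$ with $\D a_j>0$, replace $q_j$ by $\min\{q_j,\D a_{j+1}/\D a_j\}$.
\item The \emph{rank} $r$ of $x$ is the largest $j\ge1$ with $a_j\le\ip\nu x$, or $0$ if there is none. If $r\ge1$, add $(x,r)$ to $\mathcal R$.
\end{enumerate}

\begin{lem}\label{lem:profile}
Every $(y,j)\in\mathcal R$ satisfies $g(y)\ge w_j$. In every calibration:
\begin{itemize}
\item[\rm(i)] $g(z)\ge w_j+5\tau$ implies $\ip\nu z>a_j$;
\item[\rm(ii)] $a_1-a_0\ge h$;
\item[\rm(iii)] if $r=0$, then $g(x)\le\delta\gamma/2$.
\end{itemize}
\end{lem}

\begin{proof}
The first claim holds for the initial pairs and for those added in step 1, by Lemma \ref{lem:test} and \eqref{eq:levels}. If $(x,r)$ is added in step 3, some earlier pair $(y,j')$ with $j'\ge r$ has $\ip\nu{y-x}\le0$. Lemma \ref{lem:dir}(i) then gives $g(x)\ge g(y)\ge w_r$.

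(i) The point $\tilde z=z-\tau\nu$ has $g(\tilde z)\ge w_j+4\tau$, so it lies in $B$. In run $j$, a point $y$ with answer no has $g(y)\le w_j+3\tau$. Hence $\ip{d(y)}{\tilde z-y}\ge\tau$ by Lemma \ref{lem:dir}(ii). By Lemma \ref{lem:run}, some $y$ with answer yes must satisfy $\ip{-\nu}{\tilde z-y}<\tau$. Thus $a_j\le\ip\nu y<\ip\nu z$.

(ii) If $y$ attains $a_1$, then $g(y-h\nu)\ge w_1-h\ge5\tau$. Apply (i) with $j=0$.

(iii) Here $\ip\nu x<a_1$, so (i) gives $g(x)<w_1+5\tau\le\delta\gamma/2$.
\end{proof}

\begin{lem}\label{lem:virtual}
The virtual gains have the following properties.
\begin{itemize}
\item[\rm(i)] If $v'$ is a later value of the vector $v$, then $(v'_N/v_N)\,v_j\le v'_j\le v_j$ for all $j$.
\item[\rm(ii)] At all times $v_j\le v_{j+1}\le(1+\delta)v_j$ for $1\le j<N$. In particular, $1\le v_N\le(1+\delta)^{N-1}$.
\item[\rm(iii)] After a calibration there is a concave, nondecreasing, piecewise affine function $V$ on $[a_0,+\infty)$, with slopes at most $1/h$, such that $V(a_j)=v_j$ for all $j$. If $r\ge1$, then $1\le V(\ip\nu x)\le(1+\delta)v_r$.
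\end{itemize}
\end{lem}

\begin{proof}
The $q_j$ never increase, so $\D v'_j=\beta_j\D v_j$ with $1=\beta_1\ge\beta_2\ge\dots\ge0$. The ratio $v'_j/v_j$ is the average of $\beta_1,\dots,\beta_j$ with weights proportional to $\D v_1,\dots,\D v_j$. It is therefore at most $1$ and nonincreasing in $j\ge1$. This proves (i). Comparing with the initial vector $(s_j/s_1)$ proves (ii).

For (iii), let $j^*\ge1$ be the largest index with $\D a_1,\dots,\D a_{j^*}>0$. By step 2, the slopes $\D v_j/\D a_j$ are nonincreasing for $j\le j^*$. The first is at most $1/h$ by Lemma \ref{lem:profile}(ii). If $j^*<N$, then $q_{j^*}=0$, so $v_j=v_{j^*}$ for all $j\ge j^*$. Define $V$ by linear interpolation on $[a_0,a_{j^*}]$ and as the constant $v_N$ afterwards. The last claim follows from (ii) and the definition of $r$.
\end{proof}

The next lemma says that ratios of true gains are controlled by ratios of virtual gains.

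\begin{lem}\label{lem:ratio}
Let $g(z)\ge\delta\gamma$. There is an index $l\ge1$, depending only on $g(z)$ and the levels, such that $g(z)\ge w_l+5\tau$ and, at all times,
\[
g(z)\le(1-\delta)^{-4}\max\{1,v_l/v_r\}\,w_r\qquad(1\le r\le N).
\]
\end{lem}

\begin{proof}
Let $J$ be the largest index with $w_J\le(1-\delta)w_N$. Since $w_1\le\delta\gamma/4$ and $w_N\ge\gamma/2$, we have $1\le J<N$. Let $l$ be the largest index at most $J$ with $w_l+5\tau\le g(z)$. By \eqref{eq:levels}, $l\ge1$.

If $l<J$, then $g(z)<w_{l+1}+5\tau\le(1+\delta)^2w_l$. If $l=J$, then
\[
g(z)\le w_N+2\tau\le(1+\delta)w_N\le\frac{1+\delta}{1-\delta}\,w_{J+1}\le\frac{(1+\delta)^2}{1-\delta}\,w_l .
\]
In both cases $g(z)\le(1-\delta)^{-3}w_l$, which settles the case $r\ge l$. It remains to prove
\begin{equation}\label{eq:fid}
v_l/v_r\ge(1-\delta)\,w_l/w_r\qquad(1\le r<l\le J).
\end{equation}

For $1\le j\le J$, concavity in $s$ gives
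\[
\D w_j\ge\D s_j\,\frac{w_N-w_J}{1-s_J}\ge\delta s_1\cdot\frac{\delta\gamma}2\ge2\delta^2h,
\qquad\text{so}\qquad 5\tau\le\frac\delta{2N}\,\D w_j .
\]
Consider any calibration. The function $P(a)=\sup\{g(y)\mid\ip\nu y\le a\}$ is finite, concave and nondecreasing. Lemma \ref{lem:profile} gives $w_j\le P(a_j)\le w_j+5\tau$. Hence $\D a_j>0$ for $1\le j\le J$, and for $1\le j<J$,
\[
\frac{\D a_{j+1}}{\D a_j}\ge\frac{P(a_{j+1})-P(a_j)}{P(a_j)-P(a_{j-1})}
\ge\frac{\D w_{j+1}-5\tau}{\D w_j+5\tau}\ge\Big(1-\frac\delta N\Big)\frac{\D w_{j+1}}{\D w_j}.
\]
By concavity in $s$, the initial value of $q_j$ obeys the same lower bound. So $q_j$ obeys it at all times.

Put $\kappa_j=\D v_j/\D w_j$. We have shown that $\kappa_{j+1}\ge(1-\delta/N)\kappa_j$ for $j<J$. For $r<j\le l$ it follows that
\[
\kappa_j\ge(1-\delta)\max_{1\le j'\le r}\kappa_{j'}\ge(1-\delta)\,v_r/w_r .
\]
Therefore $v_l\ge v_r+(1-\delta)(v_r/w_r)(w_l-w_r)$, which implies \eqref{eq:fid}.
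\end{proof}

\subsection{Convergence analysis of the algorithm}

When a calibration at $x$ gives rank $r\ge1$, define
\[
p=\frac{V'(\ip\nu x)}{V(\ip\nu x)}\,\nu,
\]
where $V'$ is the right derivative. By Lemma \ref{lem:virtual}(iii), $\|p\|\le1/h$.

\paragraph{Algorithm.}
Initialize every objective. Then repeat the following round, keeping the records and the virtual gains from one round to the next.
\begin{enumerate}
\item Perform a run of accuracy $\delta h/4$. At each proposed point $x_k$, calibrate every objective $i$ and let $r_{i,k}$ be the rank. If $r_{i,k}=0$ for some $i$, respond $e_k=d_i(x_k)$ for one such $i$. Otherwise call $k$ \emph{productive} and respond
\[
e_k=\frac hm\sum_{i=1}^mp_{i,k}.
\]
\item Take $\lambda$ from Lemma \ref{lem:run}, and let $I$ be the set of productive steps. Put $\mu_k=\lambda_k/\sum_{k'\in I}\lambda_{k'}$ and $\bar x=\sum_{k\in I}\mu_kx_k$. Calibrate every objective at $\bar x$.
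\item If, for every objective, $v_N$ is at least $1-\delta$ times its value at the start of the round, return $\bar x$.
\end{enumerate}

Under rule (a), a productive step is an Euler step along a sum of rescaled gradients, as in \eqref{CP}. The scales are now learned from the directions.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{A1}--\ref{A3} hold, and put $\Gamma=\log\frac2{\varepsilon\gamma}$. The algorithm stops within $mN$ rounds and returns an $\varepsilon$-balanced point.
\begin{itemize}
\item[\rm(i)] With normalized gradients alone, it makes $O(m^2\varepsilon^{-21}\gamma^{-10}\Gamma^5)$ queries under rule {\rm(a)}, and $O(m^2n^4\varepsilon^{-7}\gamma^{-2}\Gamma^5)$ queries under rule {\rm(b)}.
\item[\rm(ii)] With normalized gradients and comparisons, it makes $O(m^2n^4\varepsilon^{-2}\Gamma^4)$ queries under rule {\rm(b)}.
\end{itemize}
The implied constants are absolute.
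\end{thm}

\begin{proof}
Fix $z\in\LL$ and put $z'=(1-\delta)z+\delta c$. Then $g_i(z')\ge(1-\delta)g_i(z)+\delta\gamma$ for all $i$. Let $l_i$ be the index that Lemma \ref{lem:ratio} assigns to $z'$ and objective $i$.

\emph{Step 1: one round.}
For $k\in I$ put $b_{i,k}=1+\ip{p_{i,k}}{z'-x_k}$. Let $\nu$, $a_j$, $V$ and $v^{(k)}_{i,j}$ come from the calibration of objective $i$ at $x_k$. Lemma \ref{lem:profile}(i) gives $\ip\nu{z'}>a_{l_i}$. By concavity of $V$ and Lemma \ref{lem:virtual}(iii),
\begin{equation}\label{eq:b}
b_{i,k}\ge\frac{V(\ip\nu{z'})}{V(\ip\nu{x_k})}\ge(1-\delta)\frac{v^{(k)}_{i,l_i}}{v^{(k)}_{i,r_{i,k}}}>0 .
\end{equation}
For $k\notin I$, Lemmas \ref{lem:profile}(iii) and \ref{lem:dir}(ii) give $\ip{e_k}{z'-x_k}\ge\delta\gamma/2\ge h$. Put $\lambda_I=\sum_{k\in I}\lambda_k$. Applying Lemma \ref{lem:run} at $z'$ and dividing by $h$, we obtain
\[
\frac1m\sum_{k\in I}\lambda_k\sum_{i=1}^mb_{i,k}-\lambda_I+(1-\lambda_I)\le\frac\delta4 .
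\]
The first term is nonnegative, so $\lambda_I\ge\frac14$ and $\bar x$ is well defined. Dropping $1-\lambda_I$ and dividing by $\lambda_I$ gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^m\sum_{k\in I}\mu_kb_{i,k}\le(1+\delta)m .
\end{equation}

\emph{Step 2: termination.}
A round that does not return divides some $v_{i,N}$ by more than $1+\delta$. By Lemma \ref{lem:virtual}(i) and (ii), this happens at most $N-1$ times for each $i$. So there are at most $mN$ rounds.

\emph{Step 3: the last round.}
Let $v_{i,j}$ denote the final virtual gains. The stopping test and Lemma \ref{lem:virtual}(i) give $v_{i,j}\le v^{(k)}_{i,j}\le v_{i,j}/(1-\delta)$ throughout the last round. So \eqref{eq:b} yields
\begin{equation}\label{eq:b2}
b_{i,k}\ge(1-\delta)^2\,v_{i,l_i}/v_{i,r_{i,k}}\qquad(k\in I).
\end{equation}

Now let $\nu$, $a_j$ and $V$ come from the calibration of objective $i$ at $\bar x$. The pairs $(x_k,r_{i,k})$ with $k\in I$ are already in its record, so $\ip\nu{x_k}\ge a_{r_{i,k}}\ge a_1$. Hence $\bar x$ has rank $\bar r_i\ge1$, and $g_i(\bar x)\ge w_{i,\bar r_i}>0$ by Lemma \ref{lem:profile}. By concavity of $V$,
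\[
(1+\delta)v_{i,\bar r_i}\ge V(\ip\nu{\bar x})\ge\sum_{k\in I}\mu_kV(\ip\nu{x_k})\ge\sum_{k\in I}\mu_kv_{i,r_{i,k}}.
\]
Together with \eqref{eq:b2} and the convexity of $s\mapsto1/s$, this gives
\[
\sum_{k\in I}\mu_kb_{i,k}\ge(1-\delta)^3\,v_{i,l_i}/v_{i,\bar r_i}.
\]
By \eqref{eq:sum}, there is $\theta\in\Delta^m$ with $v_{i,l_i}/v_{i,\bar r_i}\le(1-\delta)^{-4}m\theta_i$ for all $i$. Lemma \ref{lem:ratio} with $r=\bar r_i$ now gives
\[
g_i(z)\le\frac{g_i(z')}{1-\delta}\le(1-\delta)^{-9}\max\{1,m\theta_i\}\,g_i(\bar x).
\]
Since $(1-\delta)^{-9}\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$, the point $\bar x$ is $\varepsilon$-balanced.

\emph{Step 4: the number of queries.}
A round contains $m(T(\delta h/4)+1)$ calibrations, each with $(N+1)T(\tau)$ tests. Including the initialization, the algorithm thus makes
\[
O\big(m^2N^2\,T(\delta h/4)\,T(\tau)\big)
\]
tests and direct normalized gradient queries. Here $N=O(\varepsilon^{-1}\Gamma)$, $1/(\delta h)=O(\varepsilon^{-2}\gamma^{-2})$ and $1/\tau=O(\varepsilon^{-5}\gamma^{-2}\Gamma)$. Under rule (a), $T(\sigma)=O(\sigma^{-2})$. Under rule (b), both values of $T$ are $O(n^2\Gamma)$. A test costs $O(1/\tau)$ normalized gradients or one comparison. Multiplying gives (i) and (ii).
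\end{proof}

The exponents in Theorem \ref{thm:main} are large, and we do not claim that they are optimal. The quality of the output is optimal in the following sense.

\begin{coro}\label{cor:exact}
Let $n\ge m$, and consider all problems satisfying Assumptions \ref{A1}--\ref{A3}.
\begin{itemize}
\item[\rm(i)] The supremum of the fractions of $\NN^*$ that an ordinal method can guarantee, deterministically or in expectation, is $\rho_m$.
\item[\rm(ii)] Let $\Psi:\R^m_+\to\R$ be continuous, symmetric and nondecreasing. Over deterministic ordinal methods whose output $x$ has positive gains,
\[
\inf_{\rm methods}\ \sup_{\rm problems}\ \sup_{z\in\LL}\ \Psi\Big(\frac{g_1(z)}{g_1(x)},\dots,\frac{g_m(z)}{g_m(x)}\Big)
=\max_{\theta\in\Delta^m}\Psi\big(\max\{1,m\theta_1\},\dots,\max\{1,m\theta_m\}\big).
\]
\end{itemize}
As $\varepsilon\to0$, the algorithm approaches all these values at once, using only normalized gradients.
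\end{coro}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main}, Lemma \ref{lem:cons}(iii) and Theorem \ref{thm:lower}(ii). In (ii), Theorem \ref{thm:main} bounds the left side from above, and Theorem \ref{thm:lower}(i) bounds it from below. The two bounds are the right side with all arguments of $\Psi$ multiplied by $1+\varepsilon$ and by $(1-\varepsilon)^2$, respectively. Let $\varepsilon\to0$ and use the uniform continuity of $\Psi$ on compact sets.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Afriat} S. N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8:67--77, 1967.

\bibitem{AG} H. Attouch and X. Goudou. A continuous gradient-like dynamical approach to Pareto-optimization in Hilbert spaces. \emph{Set-Valued and Variational Analysis}, 22:189--219, 2014.

\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.

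\bibitem{CTY} J. Chen, L. Tang, and X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253, 2024.

\bibitem{Debreu} G. Debreu. Least concave utility functions. \emph{Journal of Mathematical Economics}, 3:121--129, 1976.

\bibitem{EKPS} S. Ebadian, A. Kahng, D. Peters, and N. Shah. Optimized distortion and proportional fairness in voting. arXiv:2205.15760, 2022.

\bibitem{FS} J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Mathematical Methods of Operations Research}, 51:479--494, 2000.

\bibitem{Foley} D. K. Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica}, 38:66--72, 1970.

\bibitem{GTV} J. Garg, Y. Tao, and L. A. V\'egh. Approximating competitive equilibrium by Nash welfare. In \emph{SODA}, 2025. arXiv:2402.09994.

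\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Gupta} K. Gupta, S. Murthy, M. O. Karabag, U. Topcu, and D. Fridovich-Keil. Cooperative bargaining games without utilities: mediated solutions from direction oracles. arXiv:2505.14817, 2025.

\bibitem{Jiang} S. Jiang. Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949, 2026.

\bibitem{Kannai} Y. Kannai. Concavifiability and constructions of concave utility functions. \emph{Journal of Mathematical Economics}, 4:1--56, 1977.

\bibitem{Kat} A. Katrutsa, D. Merkulov, N. Tursynbek, and I. Oseledets. Follow the bisector: a simple method for multi-objective optimization. arXiv:2007.06937, 2020.

\bibitem{Nash} J. F. Nash. The bargaining problem. \emph{Econometrica}, 18:155--162, 1950.

\bibitem{Navon} A. Navon, A. Shamsian, I. Achituve, H. Maron, K. Kawaguchi, G. Chechik, and E. Fetaya. Multi-task learning as a bargaining game. In \emph{ICML}, 2022.

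\bibitem{NOR} A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35:52--78, 2010.

\bibitem{RM} P. Richt\'arik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

\bibitem{Sam} P. A. Samuelson. Consumption theory in terms of revealed preference. \emph{Economica}, 15:243--253, 1948.

\bibitem{SX} K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

\bibitem{TFY} H. Tanabe, E. H. Fukuda, and N. Yamashita. New merit functions for multiobjective optimization and their properties. \emph{Optimization}, 73, 2024.

\bibitem{Yin} Y. Yin. Multiobjective balanced gradient flow: a dynamical perspective on a class of optimization algorithms. arXiv:2508.01775, 2025.

\end{thebibliography}
\end{document}
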